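# THE OPTIMAL ORDER OF MULTI-STEP NEWTON-TYPE METHODS FOR STRONGLY SEMISMOOTH EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

For smooth equations, a second residual evaluation per Jacobian raises the order of Newton's method from two to three. We determine what can be guaranteed for strongly semismooth equations with nonsingular generalized Jacobians, in every fixed dimension $n\ge2$. The methods considered access the equation only through evaluations, and may use exact arithmetic and unlimited memory. No deterministic method has order above two per Jacobian, whatever fixed number of residuals it adds, even if derivatives of all orders come with each Jacobian. Randomized first-order methods obey the same bound if they never evaluate more than $n$ residuals in a row. With an average of $m\ge1$ residuals per Jacobian, their optimal order is exactly $2^{(m+n)/(n+1)}$. Thus no two-step method is cubically convergent on this class, and the generalized Newton method has the optimal efficiency index when a Jacobian costs $n$ residuals.

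*Mathematics subject classification:* 65H10, 49J52, 65Y20.

*Key words:* Nonsmooth equations, Strong semismoothness, Gauss-Newton method, Optimal order, Randomized methods.

## 1. Introduction

Qi and Sun [13] studied Newton's method for the equation

$$F(x)=0, \tag{1.1}$$

where $F:\mathbf R^n\to\mathbf R^n$ is locally Lipschitz. Their iteration is

$$x_{k+1}=x_k-V_k^{-1}F(x_k),\qquad V_k\in\partial F(x_k),$$

where $\partial F$ is the Clarke generalized Jacobian [5]. It converges quadratically near a solution $x^*$ if $F$ is strongly semismooth at $x^*$ and all matrices in $\partial F(x^*)$ are nonsingular.

For smooth equations one can do much better. Using each Jacobian with $m$ successive residuals gives order $m+1$ [15], and such reuse makes it possible to surpass the efficiency of Newton's method [2]. Fan [8] obtained a cubically convergent two-step Levenberg-Marquardt method in this way. Cubic order is also available for generalized equations whose smooth part is given separately [14].

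Peng and Tang [12] recently proposed a two-step Gauss-Newton method (TS-GNM) for nonsmooth equations. They proved quadratic convergence under strong semismoothness, and cubic convergence when $\partial F$ is also Lipschitz near $x^*$. The latter condition forces $F$ to be continuously differentiable near $x^*$ (Proposition 2.1). This leaves open whether additional residuals, used in any way, can improve on Newton's order under the standard nonsmooth assumptions.

The known order barriers concern smooth problems. Brent, Winograd and Wolfe [3] treated scalar methods with memory. Colbrook [6] proved the Kung-Traub conjecture [10] for scalar methods without memory. Castro Marín [4] proved the corresponding bound for systems, which is four for two residuals and one Jacobian. Jang and Ryu [9] showed that higher derivatives do not accelerate fixed-point computation, using a dimension that grows with the number of evaluations. None of these results decides the question above.

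In this paper we answer it for every fixed $n\ge2$.

- For every deterministic method there is an equation on which $t$ steps, of which $K$ are derivative evaluations, give only $O(2^Kt\log t)$ correct digits (Theorem 3.1).
- Give a residual the cost $1$ and a Jacobian the cost $n$. Let $\nu_k$ be the largest number of disjoint blocks of consecutive evaluations, each of cost at least $n+1$, that precede the iterate $x_k$. For every randomized first-order method using $O(k)$ evaluations there is an equation on which, almost surely, $x_k$ has at most $2^{\nu_k+o(k)}$ correct digits along a subsequence (Theorem 4.1).
- A randomized Gauss-Newton method attains the second bound, locally and with high probability, for every evaluation schedule without two Jacobians in a row (Theorem 5.1).

The hard equations are strongly semismooth everywhere and $C^\infty$ away from the solution. All their generalized Jacobians are arbitrarily close to the identity. They satisfy every hypothesis of the quadratic convergence theorem in [12]. We make no claim about narrower classes, such as absolute value equations.

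The proofs use a resisting oracle [11], averaging over random instances [18], and a Whitney-type construction [17]. The main new ingredient is geometric. Strong semismoothness constrains $F$ only along rays from the solution, and this allows the solution to be moved without changing the observed data.

Section 2 describes the methods and equations. Sections 3 and 4 prove the deterministic and randomized barriers. Section 5 gives the matching method and the optimal orders, and Section 6 contains concluding remarks.

## 2. Methods and Test Equations

Norms of vectors are Euclidean, $B(z,r)$ is the closed ball, and $\Omega=B(0,1)$. The letters $c,C$ denote positive constants that may change from line to line. Throughout, $n\ge2$.

A locally Lipschitz map $F$ is *semismooth* at $x$ if it is directionally differentiable there and

$$F(y)-F(x)-V(y-x)=o(\|y-x\|),\qquad y\to x,\quad V\in\partial F(y).$$

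It is *strongly semismooth* at $x$ if the remainder is $O(\|y-x\|^2)$.

**Assumption 2.1.** The map $F$ is locally Lipschitz, $F(x^*)=0$, $F$ is strongly semismooth at $x^*$, and every matrix in $\partial F(x^*)$ is nonsingular.

We first examine the additional hypothesis of [12, Theorem 4.2].

**Proposition 2.1.** *Let $F$ be semismooth on an open set $U$, and let $\partial F$ be Lipschitz on $U$ in the Hausdorff metric. Then $F$ is differentiable on $U$ and $F'$ is Lipschitz there.*

*Proof.* Let $x\in U$, $V\in\partial F(x)$ and $d\in\mathbf R^n$. There are $V_\tau\in\partial F(x+\tau d)$ with $V_\tau\to V$ as $\tau\downarrow0$. Semismoothness gives $V_\tau d\to F'(x;d)$, so $Vd=F'(x;d)$. Hence $\partial F(x)$ is a singleton, and the conclusion follows. □

For a continuous map $F$ with a zero $z$ that is $C^1$ outside $z$, put

$$\mu(F)=\max\Big\{\|z\|,\ \sup_{x\ne z}\|F'(x)-I\|,\ \sup_{x\ne z}\frac{\|F(x)-F'(x)(x-z)\|}{\|x-z\|^2}\Big\}.$$

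For $0<\eta\le1/4$, let $\mathcal F_\eta$ consist of the maps of this kind that are $C^\infty$ outside $z$ and satisfy $\mu(F)\le\eta$.

Such a map is Lipschitz, its zero is unique, and its generalized Jacobians are within $\eta$ of $I$. For a unit vector $u$, the function $r\mapsto F(z+ru)/r$ has bounded derivative, so $F$ is directionally differentiable at $z$. Thus $F$ is strongly semismooth everywhere and satisfies Assumption 2.1. We take the origin as the starting point, so the initial error is at most $\eta$.

A *method* proceeds in steps $t=1,2,\dots$. At step $t$ it chooses a point $p_t$ and one of three actions:

- evaluate the residual $F(p_t)$, at cost $1$;
- evaluate a Jacobian $V\in\partial F(p_t)$, at cost $n$;
- output $p_t$ as the next iterate, at cost $0$.

A deterministic method makes these choices as arbitrary functions of all previous answers. For a randomized method they are Borel functions of the answers and of a random seed. We assume that, whatever the answers, a method is defined, outputs infinitely many iterates $x_0,x_1,\dots$, and respects any stated budget. A method that would break down or exceed its budget can output $0$ from then on.

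We measure accuracy by

$$L(x)=\max\{1,\log(1/\|x-x^*\|)\}.$$

The *R-order* of the iterates is $\liminf_k L(x_k)^{1/k}$.

Fix a Borel rule that assigns to each nonempty set of at most $n$ points an affine hyperplane containing it. Let $S_t$ be the union of the hyperplanes assigned to subsets of $\{p_1,\dots,p_t\}$. Since $n\ge2$, the set $S_t$ contains every line through two of these points. There are at most $t^n$ hyperplanes, so

$$\frac{\operatorname{vol}\{x\in B(z,\varepsilon):\operatorname{dist}(x,S_t)\le\delta\}}{\operatorname{vol}B(z,\varepsilon)}\le Ct^n\frac{\delta}{\varepsilon}. \tag{2.1}$$

For a center $z$ and $x\ne z$, write

$$r=\|x-z\|,\qquad u=\frac{x-z}{r},\qquad b_z(x)=(u,r)\in\mathbf R^{n+1},$$

and define

$$\Phi_{z,g}(x)=r\,g(b_z(x)),\qquad \Phi_{z,g}(z)=0.$$

If $g$ is $C^1$, then $\Phi=\Phi_{z,g}$ satisfies

$$\Phi'(x)=(g+r\partial_rg)u^\top+D_ug\,(I-uu^\top),\qquad \Phi(x)-\Phi'(x)(x-z)=-r^2\partial_rg. \tag{2.2}$$

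Thus a Lipschitz bound on $g$ gives strong semismoothness at $z$.

Below, subscripts indicate points, and primes on $r,u,b,\rho$ indicate a second center $z'$. For $p\ne q$ put

$$\rho=\|b_p-b_q\|,\qquad \Delta=\frac{\|p-q\|}{r_pr_q}.$$

**Lemma 2.1.** *Let $0<r_p,r_q\le2$, and let $d$ be the distance from $z$ to the line through $p$ and $q$. Then*

$$\|p-q\|\le2\rho,\qquad d\,\Delta\le\rho. \tag{2.3}$$

*If $\|z'-z\|\le\frac12\min\{r_p,r_q\}$, then*

$$|\rho'-\rho|+\Big|\frac{r_p}{r_p'}-\frac{r_q}{r_q'}\Big|\le C\|z'-z\|\,\Delta. \tag{2.4}$$

*Proof.* The first inequality follows from

$$\|p-q\|^2=(r_p-r_q)^2+r_pr_q\|u_p-u_q\|^2.$$

Computing the area of the triangle $zpq$ shows that $d\Delta$ is the sine of the angle between $u_p$ and $u_q$. This proves the second inequality.

The derivatives of $u_p$ and $r_p$ with respect to the center are $-(I-u_pu_p^\top)/r_p$ and $-u_p^\top$. The displayed identity gives

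$$|1/r_p-1/r_q|\le\Delta,\qquad \|u_p-u_q\|\le\sqrt{r_pr_q}\,\Delta.$$

Hence the derivatives of $b_p-b_q$ and of $\log r_p-\log r_q$ are bounded by $C\Delta$. Along the segment from $z$ to $z'$, the radii change by at most a factor two. Integration gives (2.4). □

## 3. The Barrier for Deterministic Methods

**Theorem 3.1.** *Let $n\ge2$ and $0<\eta\le1/4$. For every deterministic method there is $F\in\mathcal F_\eta$ such that*

$$L(p_t)\le C\,2^{K(t)}\,t\log(t+1)\qquad\text{for all }t\ge1. \tag{3.1}$$

*Here $K(t)$ is the number of Jacobian evaluations before step $t$, and $C$ depends only on $n$ and $\eta$. This remains true if each Jacobian evaluation returns the value and all derivatives of $F$ at the chosen point.*

*Proof.* We construct maps $F_t$ with zeros $z_t$, and answer step $t$ using $F_t$. Fix a small $\kappa>0$. Start with $F_0(x)=x$, $z_0=0$ and $\delta_0=\kappa$.

*Choice of the zeros.* Once $p_t$ has been chosen, put

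$$\varepsilon_t=\kappa t^{-3}\delta_{t-1}^{\,a_t},\qquad \delta_t=ct^{-n}\varepsilon_t, \tag{3.2}$$

where $a_t=2$ if step $t-1$ was a Jacobian evaluation, and $a_t=1$ otherwise. By (2.1), for a suitable $c=c(n)\le1$ we can choose

$$z_t\in B(z_{t-1},\varepsilon_t),\qquad \operatorname{dist}(z_t,S_t)\ge\delta_t.$$

For small $\kappa$ we have $\delta_t\le\kappa^{t+1}$ and $\sum_{s>t}\varepsilon_s\le\delta_t/2$. Thus $z_t$ converges to a point $x^*$, and all these points lie in $B(0,\kappa)$. Moreover, $x^*$ and all $z_s$ with $s\ge t$ are at distance at least $\delta_t/2$ from $S_t$.

*The induction.* We maintain the following properties.

(a) The map $F_t$ is $C^\infty$ outside $z_t$ and agrees with $F_{t-1}$ outside $B(z_{t-1},1/(2t))$. It also agrees with $F_{t-1}$ at earlier residual points and near earlier Jacobian points.

(b) On $\Omega$ we have $F_t(x)=x-z_t+\Phi_{z_t,g_t}(x)$, where $g_t:\mathbf R^{n+1}\to\mathbf R^n$ has Lipschitz constant at most $M_t=C_1\kappa\sum_{s\le t}s^{-2}$.

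The constant $C_1$ is fixed below, independently of $\kappa$. Since $F_t(x)=x$ on $\partial\Omega$, property (b) gives

$$\|g_t\circ b_{z_t}\|\le2\kappa+3M_t\le1\quad\text{on }\Omega\setminus\{z_t\} \tag{3.3}$$

when $\kappa$ is small.

Suppose that $F_{t-1}$ has been constructed, and write $z=z_{t-1}$, $z'=z_t$. Let $E\subset\Omega$ be the union of the earlier evaluation points in $\Omega$, small relative balls about the Jacobian points among them, and

$$Y=\{x\in\Omega:\|x-z\|\ge1/(4t)\}.$$

If the balls are small enough, every point of $E$ has radius at least $\delta_{t-1}/2$. We claim that

$$\varepsilon_t\Delta\le C\kappa t^{-2}\rho\qquad\text{for distinct }p,q\in E. \tag{3.4}$$

There are three cases, each of which uses (2.3).

- If one point lies in $Y$, then $\Delta\le Ct\rho/\delta_{t-1}$.
- If both lie in the ball about a Jacobian point $p_s$, then $\Delta\le C\rho/\delta_s^2$. Also $\varepsilon_t\le\kappa t^{-3}\delta_s^2$ by (3.2).
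- Otherwise the two points are at or near two distinct evaluation points. For small enough balls, the line through them is at distance at least $\delta_{t-1}/2$ from $z$. Hence $\Delta\le2\rho/\delta_{t-1}$.

This proves (3.4).

To keep $F_{t-1}$ unchanged on $E$ while moving its zero to $z'$, the function $g_t\circ b_{z'}$ should take the values

$$f(x)=\frac{F_{t-1}(x)-x+z'}{r'}=\frac r{r'}\,g_{t-1}(b_z(x))+\frac{z'-z}{r'}.$$

On $E$ we have $r/r'\le1+C\kappa t^{-3}$ and $|1/r'_p-1/r'_q|\le4\Delta$. Therefore (2.4), (3.3) and (3.4) give

$$\|f(p)-f(q)\|\le(M_{t-1}+C\kappa t^{-2})\rho',\qquad p,q\in E,$$

with an absolute constant $C$. By Kirszbraun's theorem, there is a map $\hat g$ on $\mathbf R^{n+1}$ with this Lipschitz constant such that $\hat g\circ b_{z'}=f$ on $E$.

It remains to smooth $\hat g$. Choose a smooth compactly supported cutoff $0\le\theta\le1$ on $\mathbf R^{n+1}$. Require that, on $\Omega$, the function $\theta\circ b_{z'}$ equal one near the earlier Jacobian points and near $\{\|x-z\|\ge1/(2t)\}$, and be supported in the relative interior of the union of $Y$ and the balls. Let $\hat g_\tau$ be a mollification of $\hat g$. The map

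$$\theta\hat g+(1-\theta)\hat g_\tau$$

has a smooth composition with $b_{z'}$ on $\Omega\setminus\{z'\}$. As $\tau\to0$, it converges uniformly to $\hat g$, and its Lipschitz constant is at most $\operatorname{Lip}(\hat g)+o(1)$.

Restore its values at the finitely many residual points where $\theta\circ b_{z'}<1$ by adding fixed smooth bumps with coefficients $o(1)$. The supports of the bumps can avoid everything else that must be preserved. For small $\tau$, the resulting map $g_t$ satisfies (a) and (b) with $C_1=C+1$.

*Passage to the limit.* By (a), the sequence $F_t$ is eventually constant near each $x\ne x^*$. Its limit $F$, with $F(x^*)=0$, is therefore $C^\infty$ outside $x^*$. It reproduces every answer, including all derivatives at the Jacobian points.

The bounds (b) and (3.3) pass to the limit, and $F(x)=x$ outside $B(0,3/4)$. Hence (2.2) gives $\mu(F)\le C\kappa\le\eta$ for small $\kappa$.

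Finally, $\|p_t-x^*\|\ge\delta_t/2$, and (3.2) gives

$$\log(1/\delta_t)\le a_t\log(1/\delta_{t-1})+C\log(t+1).$$

This implies (3.1). □

## 4. The Barrier for Randomized Methods

The map in Theorem 3.1 depends on the points chosen by the method, so that argument does not apply to random points. Randomization does help, as Section 5 shows, but only to the following extent.

A *block* is a set of consecutive steps of total cost at least $n+1$. Let $\nu_k$ be the largest number of disjoint blocks preceding the output of $x_k$.

**Theorem 4.1.** *Let $n\ge2$ and $0<\eta\le1/4$. Consider a randomized method that makes at most $B_0(k+1)$ residual and Jacobian evaluations before $x_k$, for some constant $B_0$. There is $F\in\mathcal F_\eta$, independent of the seed, such that almost surely*

$$\liminf_{k\to\infty}\big(2^{-\nu_k}L(x_k)\big)^{1/k}\le1.$$

We first prove a bound for a Gaussian family of equations, and then pass to $\mathcal F_\eta$.

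### 4.1. A Gaussian family

Fix $\alpha\in(0,1)$ and put $\beta=1+\alpha+(n+1)/2$. Constants may now depend on $n$ and $\alpha$.

Consider the centered stationary Gaussian field on $\mathbf R^{n+1}$ with spectral density $(1+\|\omega\|^2)^{-\beta}$. We use the following standard facts; see [1] for Gaussian measures.

- Its paths are almost surely $C^1$.
- Its Cameron-Martin space is the Sobolev space $H^\beta$, suitably normalized. This space embeds in $C^{1,\alpha}$.
- On a compact set, every $C^1$ neighborhood of a smooth function has positive probability.

Fix a list of at most $t$ evaluations at points of $\Omega$, and a center $z\in\Omega$ different from these points. For scalar $g$, let $y$ be the vector of requested values and gradients of $\Phi_{z,g}$, with repetitions omitted. We call $y$ the *data*.

Every data vector is attained by some $g\in C_c^\infty$. For the Gaussian field, $y$ therefore has a positive definite covariance matrix $\Sigma_z$, and

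$$|y|_z:=(y^\top\Sigma_z^{-1}y)^{1/2}=\min\{\|g\|_{H^\beta}:\Phi_{z,g}\text{ has data }y\}. \tag{4.1}$$

We compare this with a more explicit norm. Assign to each evaluation point $p$ a vector $\xi_p=(v_p,w_p)\in\mathbf R^n\times\mathbf R$ and the polynomial

$$G_p(x)=\langle v_p,x-z\rangle+w_p\|x-z\|^2=r\langle\xi_p,b_z(x)\rangle. \tag{4.2}$$

Let $[y]_z$ be the least $M$ for which these vectors can be chosen so that each $G_p$ has the prescribed data at $p$ and, for all $p\ne q$,

$$\|\xi_p\|\le M,\qquad \|\xi_p-\xi_q\|\le M\rho^\alpha,\qquad |\langle\xi_p-\xi_q,b_q\rangle|\le M\rho^{1+\alpha}. \tag{4.3}$$

The first condition is imposed also when there is only one point.

**Lemma 4.1.** *We have $c[y]_z\le|y|_z\le Ct^3[y]_z$.*

*Proof.* Let $g\in H^\beta$, and let $T_p$ be its first-order Taylor polynomial at $b_p$. Put

$$\xi_p=\nabla g(b_p)+T_p(0)(u_p,0).$$

For $b=(u,r)$ with $\|u\|=1$,

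$$\langle\xi_p,b\rangle=T_p(b)-\tfrac12T_p(0)\|u-u_p\|^2.$$

Thus $G_p$ and $\Phi_{z,g}$ have the same value and gradient at $p$. The embedding in $C^{1,\alpha}$ gives (4.3) with $M=C\|g\|_{H^\beta}$. This proves the first inequality.

For the second, suppose that (4.3) holds with $M=1$. For $j\ge0$, let $\varphi_{j,i}(b)=\varphi(2^jb-i)$, $i\in\mathbf Z^{n+1}$, be a partition of unity with $\varphi\in C_c^\infty$. Choose $p(j,i)$ so that $b_{p(j,i)}$ is nearest to $2^{-j}i$ among the points $b_p$, and set

$$f_j(b)=\sum_i\varphi_{j,i}(b)\langle\xi_{p(j,i)},b\rangle.$$

Let $\theta_j$ be the sum of those $\varphi_{j,i}$ whose support contains some $b_p$. It equals one near every $b_p$, and its support has volume at most $Ct2^{-j(n+1)}$. Define

$$g=\theta_0f_0+\sum_{j\ge0}\theta_j(f_{j+1}-f_j).$$

On the support of $\theta_j$, the difference $f_{j+1}-f_j$ is locally a sum of boundedly many terms

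$$\varphi_{j+1,i'}(b)\varphi_{j,i}(b)\langle\xi_p-\xi_q,b\rangle,$$

in which $b,b_p,b_q$ are within $C_02^{-j}$ of one another. Let $d_j$ be the largest of the distances $\|b_p-b_q\|$ not exceeding $C_02^{-j}$, allowing $p=q$. By (4.3), the derivatives of order $l$ of $\theta_j(f_{j+1}-f_j)$ are bounded by $C_ld_j^\alpha2^{j(l-1)}$. Interpolation between integer Sobolev norms gives

$$\|\theta_j(f_{j+1}-f_j)\|_{H^\beta}\le C\sqrt t\,(2^jd_j)^\alpha.$$

Each pair of points contributes a bounded geometric sum, so $\sum_j(2^jd_j)^\alpha\le Ct^2$. Also $\|\theta_0f_0\|_{H^\beta}\le C$. Hence $\|g\|_{H^\beta}\le Ct^3$.

Since $d_j=0$ for large $j$, the sum defining $g$ is finite. Near $b_p$ it telescopes to $\langle\xi_p,b\rangle$, so $\Phi_{z,g}$ has data $y$. □

### 4.2. Moving the zero

Consider the first $t$ steps of a method that evaluates only in $\Omega$, and let $\zeta\in B(0,1/2)\setminus S_t$. Join two evaluation points if the logarithms of their distances to $\zeta$ differ by at most $1/t$. Call the connected components *groups*. Within a group, the distances to $\zeta$ differ by at most a factor $e$.

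A group is *heavy* if the evaluations at its points have total cost at least $n+1$. Any other group consists of a single Jacobian evaluation or of at most $n$ residual evaluations.

Let $R_t$ be the minimum of $1$ and the distances from $\zeta$ to the points of heavy groups. Put

$$D_t=\min\{1,\operatorname{dist}(\zeta,S_t)\},\qquad \epsilon_t(\zeta)=c_0\Big(\frac{D_t}t\Big)^\alpha\min\Big\{\frac{D_t}t,\ R_t^2\Big\}, \tag{4.4}$$

where $c_0>0$ is a sufficiently small constant.

**Lemma 4.2.** *For all $z,z'\in B(\zeta,\epsilon_t(\zeta))$ and all data $y$, we have $[y]_{z'}\le C[y]_z$.*

*Proof.* Write $D,R,\epsilon$ for the quantities in (4.4), and let $h=z'-z$. The radii with respect to $\zeta$, $z$ and $z'$ are comparable. By (2.3) and (2.4), $\rho/2\le\rho'\le2\rho$ for all pairs of evaluation points.

If $p,q$ belong to different groups, then $\|p-q\|\ge c\max\{r_p,r_q\}/t$. For such pairs, (2.3) yields

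$$\rho\ge\frac{cD}{t\min\{r_p,r_q\}}\ge\frac{cD}{2t},\qquad \frac{\epsilon}{\min\{r_p,r_q\}}\le C\rho^{1+\alpha}. \tag{4.5}$$

Let the polynomials $G_p$ have data $y$ and satisfy (4.3) with $M=1$ for the center $z$. Put $\gamma_p=G_p(z')=\langle v_p,h\rangle+w_p\|h\|^2$. Then

$$|\gamma_p|\le C\epsilon,\qquad |\gamma_p-\gamma_q|\le C\epsilon\rho^\alpha. \tag{4.6}$$

Define a polynomial $E_p$ vanishing at $z'$ as follows.

- If the group of $p$ is a single Jacobian evaluation, let $E_p=0$.
- If it consists of at most $n$ residual evaluations, let $E_p$ be the affine function that vanishes at $z'$ and equals one on the hyperplane assigned to the group.
- If it is heavy, let $E_p(x)=1-\|x-p\|^2/(r'_p)^2$.

In every case

$$\widetilde G_p=G_p+\gamma_p(E_p-1)$$

vanishes at $z'$ and has the same requested data at $p$ as $G_p$.

Write $E_p(x)=r'\langle e_p,b_{z'}(x)\rangle$. In the three cases, respectively,

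$$e_p=0,\qquad \|e_p\|\le2/D,\qquad e_p=\big(2u'_p/r'_p,\ -1/(r'_p)^2\big).$$

Consequently

$$\epsilon\|e_p\|\le C(D/t)^\alpha. \tag{4.7}$$

The polynomial $\widetilde G_p$ has the form (4.2) for the center $z'$, with coefficient vector

$$\tilde\xi_p=\xi_p+(2w_ph,0)+\gamma_pe_p.$$

We verify (4.3) for these vectors with $M=C$. The first condition follows from (4.6) and (4.7).

For points in different groups, the second condition follows from (4.5)–(4.7). Within a group that is not heavy, $e_p=e_q$, so (4.6) and (4.7) suffice. Within a heavy group whose radii are comparable to $r$, we have

$$\|e_p-e_q\|\le Cr^{-2}\min\{1,\rho/r\}\le Cr^{-2-\alpha}\rho^\alpha.$$

Moreover, $\epsilon\le Cr^{2+\alpha}$ because $D,R\le Cr$. Together with (4.6) and (4.7), this gives the second condition.

The third condition concerns $|\widetilde G_p(q)-\widetilde G_q(q)|/r'_q$. Since $|G_p(q)-G_q(q)|\le r_q\rho^{1+\alpha}$, it suffices to bound

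$$Q=\frac{|\gamma_p(E_p(q)-1)-\gamma_q(E_q(q)-1)|}{r'_q}.$$

Within a group that is not heavy, $Q=0$. Within a heavy group, $\|p-q\|\le C\min\{\rho,r\}$, so

$$Q\le C\epsilon\|p-q\|^2r^{-3}\le C\rho^{1+\alpha}.$$

For different groups, use $E_p(p),E_q(q)\in\{0,1\}$ and

$$|E_p(q)|/r'_q=|\langle e_p,b'_q\rangle|\le1/r'_p+\|e_p\|\rho'.$$

By (4.5) and (4.7),

$$Q\le C\epsilon\big(1/r_p+1/r_q+\|e_p\|\rho\big)\le C\rho^{1+\alpha}.\qquad\square$$

### 4.3. An almost sure bound

Let $Z$ be uniformly distributed in a ball contained in $B(0,1/2)$. Let $g$ have $n$ independent components, each distributed as in Section 4.1 and independent of $Z$.

For $\varrho>0$, let $\nu(t,\varrho)$ be the largest number of disjoint blocks in the first $t$ steps when only evaluations at distance less than $\varrho$ from $Z$ are charged.

**Proposition 4.1.** *Apply to $\Phi_{Z,g}$ a deterministic method with Borel rules that evaluates only in $\Omega$. Fix $\varrho>0$. Almost surely no $p_t$ equals $Z$, and there is a finite random $A$ such that*

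$$\log(1/\|p_{t+1}-Z\|)\le A(1+\alpha)^{2t}\,2^{\nu(t,\varrho)}\qquad\text{for all }t\ge0.$$

*Proof.* Let $\mathbf y=(y_1,\dots,y_n)$ be the data of the $n$ components after $t$ steps. It determines $p_1,\dots,p_{t+1}$, the corresponding actions, and $S_{t+1}$.

Given $Z=z$ and the earlier answers, each new answer has the same Gaussian conditional law as it would for evaluations fixed in advance; see [16]. Multiplying the conditional densities shows that, on runs avoiding $z$, the data have density

$$\Lambda_z(\mathbf y)=\det(2\pi\Sigma_z)^{-n/2}\exp\Big(-\frac12\sum_l|y_l|_z^2\Big).$$

Here $\Sigma_z$ belongs to the evaluations determined by $\mathbf y$. The reference measure is Lebesgue measure on each branch of the sequence of actions, and does not depend on $z$. In particular, $\int\Lambda_z\,d\mathbf y\le1$.

By induction on $t$, the pair $(Z,\mathbf y)$ has a density and $Z\notin S_{t+1}$ almost surely.

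The quantity $X_t=\sum_l|y_l|_Z^2$ is the sum of the squared normalized Gaussian innovations. Each step contributes at most $n^2$ to its mean. By Markov's inequality and the Borel-Cantelli lemma, almost surely $X_t\le t^3$ for all large $t$.

Suppose that $(z,\mathbf y)$ satisfies $X_t\le t^3$, and let $\|z'-z\|\le\epsilon_t(z)$. By Lemmas 4.1 and 4.2, the norms $|\cdot|_z$ and $|\cdot|_{z'}$ agree up to a factor $Ct^3$ in both directions. Each $y_l$ has at most $nt$ entries. Comparing determinants and exponents gives

$$\Lambda_z(\mathbf y)\le e^{Ct^9}\Lambda_{z'}(\mathbf y). \tag{4.8}$$

For $j\ge1$, consider the event

$$\mathcal E_{t,j}=\big\{X_t\le t^3,\quad \epsilon_t(Z)\ge2^{-j},\quad \operatorname{dist}(Z,S_{t+1})\le e^{-t^{10}}2^{-(1+\alpha)j}\big\}.$$

Average (4.8) over $z'\in B(z,2^{-j})\subset\Omega$, integrate over this event, and interchange the integrations in $z$ and $z'$. The set $S_{t+1}$ depends only on $\mathbf y$, so (2.1) gives

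$$\mathbf P(\mathcal E_{t,j})\le Ce^{Ct^9}(t+1)^ne^{-t^{10}}2^{-\alpha j}\int_\Omega\!\int\Lambda_{z'}(\mathbf y)\,d\mathbf y\,dz'.$$

The leading constant includes the density of $Z$. The double integral is bounded, so these probabilities are summable over $t$ and $j$.

Take $\zeta=Z$ in (4.4), and choose the least $j$ with $2^{-j}\le\epsilon_t(Z)$. By the Borel-Cantelli lemma, almost surely

$$D_{t+1}\ge e^{-t^{10}}\big(\epsilon_t(Z)/2\big)^{1+\alpha}$$

for all large $t$. With $\ell_t=\log(1/D_t)$, this implies

$$\ell_{t+1}\le(1+\alpha)\Big(\alpha\ell_t+\max\{\ell_t,\,2\log(1/R_t)\}\Big)+Ct^{10}. \tag{4.9}$$

Put $W_t=2^{\nu(t,\varrho)}$ and $A_t=\max_{s\le t}\ell_s/W_{s-1}$. Then $\ell_t\le A_tW_t$.

Suppose that $R_t<\min\{1,\varrho/e\}$. All evaluations in a heavy group attaining $R_t$ are then charged. If the earliest of them occurs at step $s$, the steps $s,\dots,t$ form a block. Hence $W_t\ge2W_{s-1}$. Also

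$$eR_t\ge\|p_s-Z\|\ge D_s,$$

and therefore

$$2\log(1/R_t)\le2\ell_s+2\le A_tW_t+2.$$

If instead $R_t\ge\min\{1,\varrho/e\}$, then $\log(1/R_t)$ is bounded in terms of $\varrho$.

In both cases (4.9) yields

$$A_{t+1}\le(1+\alpha)^2A_t+Ct^{10}$$

for large $t$. Thus $A_{t+1}\le A(1+\alpha)^{2t}$ for a finite $A$. Since $p_{t+1}\in S_{t+1}$, the assertion follows. □

### 4.4. Proof of Theorem 4.1

Call a map $F$ with zero $z$ *radially smooth* if $(u,r)\mapsto F(z+ru)/r$ extends to a $C^\infty$ function for $\|u\|=1$, $r\ge0$. We construct radially smooth maps $F_i$ with zeros $z_i$, together with radii $\varrho_i$ and increasing indices $k_i$. Start with $F_1(x)=x$ and $\varrho_1=1/4$.

*A local perturbation.* Suppose that $F_i$ and $\varrho_i$ are given, and write $F_i=\Phi_{z_i,g_i}$. Choose a smooth cutoff $\chi$ that equals one on $B(z_i,\varrho_i/2)$ and is supported in $B(z_i,\varrho_i)$. Put

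$$T_{z,g}=(1-\chi)F_i+\chi\Phi_{z,g}.$$

There are a radius $\varrho'\in(0,\varrho_i/4]$ and an open $C^1$ neighborhood $U$ of $g_i$ on $\{\|u\|=1,\ 0\le r\le2\}$ such that

$$\mu(T_{z,g})\le\mu(F_i)+2^{-i}\eta\qquad\text{for }z\in B(z_i,\varrho'),\ g\in U. \tag{4.10}$$

Indeed, $T_{z,g}$ vanishes at $z$. On $B(z_i,\varrho_i/2)$ the required bounds follow from (2.2). Outside that ball, $T_{z,g}-F_i$ tends to zero in $C^1$ as $(z,g)\to(z_i,g_i)$, while $\|x-z\|\ge\varrho_i/4$.

*Application of the Gaussian bound.* Let $Z$ be uniform in $B(z_i,\varrho')$, and let $g$ be the Gaussian field. A run on $T_{Z,g}$ can be simulated by a run on $\Phi_{Z,g}$, since $F_i$ and $\chi$ are fixed.

Evaluations outside the support of $\chi$ need no information about $\Phi_{Z,g}$. Every other evaluation needs one evaluation of the same type. A Jacobian evaluation where $\nabla\chi\ne0$ also needs a residual, but that point is at distance at least $\varrho_i/4$ from $Z$.

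Thus the simulation outputs $x_k$ within $(2B_0+1)(k+1)$ steps, and its count $\nu(t,\varrho_i/4)$ at that time is at most $\nu_k$. Choose $\alpha$ so that

$$(1+\alpha)^{2(2B_0+1)}<1+1/i.$$

Let $\mathcal B_k$ be the event that an evaluation before $x_k$ is made at $Z$, or that

$$\log(1/\|x_k-Z\|)>(1+1/i)^k2^{\nu_k}.$$

Proposition 4.1, applied for each seed, gives $\mathbf P(\mathcal B_k)\to0$. Since $\mathbf P(g\in U)>0$, we can choose $k_i$ larger than all previous indices such that

$$\mathbf P(\mathcal B_{k_i})<2^{-i-2}\,\mathbf P(g\in U).$$

*Smoothing.* Replace $g$ by its convolution $g^\tau$ with a Gaussian kernel of width $\tau$. This field has $C^\infty$ paths and a positive spectral density. For each fixed center and list of evaluations avoiding it, the covariance matrix is positive definite and converges to that of $g$ as $\tau\to0$.

Hence, for each seed, the joint densities of $Z$ and the answers in a fixed number of steps converge pointwise. By Scheffé's lemma, the laws converge in total variation. After averaging over the seed, the probability of $\mathcal B_{k_i}$ therefore converges to its value for $g$.

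Also $g^\tau\to g$ in $C^1$ on compact sets, so

$$\liminf_{\tau\to0}\mathbf P(g^\tau\in U)\ge\mathbf P(g\in U).$$

For small $\tau$, the conditional probability of $\mathcal B_{k_i}$ given $g^\tau\in U$ is thus less than $2^{-i}$.

By Fubini's theorem, there are a fixed $z_{i+1}\in B(z_i,\varrho')$ and a fixed smooth $\bar g\in U$ for which $\mathcal B_{k_i}$ has probability at most $2^{-i}$ over the seed alone. Put $F_{i+1}=T_{z_{i+1},\bar g}$. This map is radially smooth.

Now choose $\varrho_{i+1}\le\varrho_i/4$ so small that, with probability at least $1-2^{1-i}$, the run on $F_{i+1}$ has both of the following properties:

- the event $\mathcal B_{k_i}$ does not occur;
- the point $x_{k_i}$ and all preceding evaluation points lie outside $B(z_{i+1},2\varrho_{i+1})$.

*Passage to the limit.* The balls $B(z_i,\varrho_i)$ are nested and shrink to a point $x^*$. Define $F=F_i$ outside the $i$th ball, and set $F(x^*)=0$. By (4.10), $F\in\mathcal F_\eta$.

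By the Borel-Cantelli lemma, almost surely both properties hold for all large $i$. The runs on $F$ and $F_{i+1}$ then coincide up to $x_{k_i}$, and

$$\|x_{k_i}-x^*\|\ge\tfrac12\|x_{k_i}-z_{i+1}\|.$$

Hence $L(x_{k_i})\le(1+1/i)^{k_i}2^{\nu_{k_i}}+1$, which proves the theorem. □

## 5. Application to Multi-step Gauss-Newton Methods

### 5.1. A method attaining the bound

Fix a schedule of actions in which any two Jacobian evaluations are separated by a residual evaluation. Cut it into blocks, closing each block as soon as its cost reaches $n+1$. This maximizes the number of blocks in every initial segment.

Each block contains either a Jacobian and a residual evaluation, or $n+1$ residual evaluations. The following method makes one Gauss-Newton step per block and ignores any spare evaluations.

**Algorithm 5.1.** Choose $y_0\in\mathbf R^n$ and $\sigma\in(0,1)$. Set $i:=0$.

*Step 1.* Put $\sigma_i=\sigma^{3^i}$. If the current block contains a Jacobian evaluation, set $p=y_i$, evaluate $F(p)$ and $V\in\partial F(p)$, and go to Step 3.

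*Step 2.* Draw $p$ uniformly from $y_i+[0,\sigma_i]^n$. Independently draw $j$ uniformly from $\{1,\dots,J\}$, where $J=\lceil\sigma_i^{-3}\rceil$. Put $h=2^{-j}\sigma_i$, and form the matrix $V$ with columns

$$\frac{F(p+h\mathbf e_l)-F(p)}h,\qquad l=1,\dots,n,$$

where $\mathbf e_l$ are the coordinate vectors.

*Step 3.* Set

$$y_{i+1}=p-(V^\top V+\sigma_iI)^{-1}V^\top F(p).$$

Set $i:=i+1$ and go to Step 1 with the next block.

The iterates output by the method are $x_k=y_{\nu_k}$.

The next lemma expresses the known principle that a Lipschitz function is nearly affine at most locations and scales; compare Dorronsoro [7].

**Lemma 5.1.** *Suppose that $F$ is $M$-Lipschitz on $y_i+[0,2\sigma_i]^n$. In Step 2, let $\bar V$ be the average of $F'$ over $p+[0,h]^n$. Then, given $y_i$,*

$$\mathbf E\|V-\bar V\|^2\le CM^2/J.$$

*Proof.* By translation and scaling, take $y_i=0$ and $\sigma_i=1$. After subtracting a constant, extend a component of $F$ from $[0,2]^n$ to a compactly supported Lipschitz function $f$ with $\|\nabla f\|_{L^2}\le CM$.

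Put $\phi(s)=\int_0^1e^{\mathrm i s\tau}\,d\tau$. As a function of $p$, the corresponding entry in column $l$ of $V-\bar V$ is obtained from $f$ by the Fourier multiplier

$$\mathrm i\omega_l\,\phi(h\omega_l)\Big(1-\prod_{l'\ne l}\phi(h\omega_{l'})\Big).$$

We have $|\omega_l\phi(h\omega_l)|\le\min\{\|\omega\|,2/h\}$, and the factor in parentheses has modulus at most $C\min\{1,h\|\omega\|\}$. Hence the multiplier is bounded by

$$C\|\omega\|\min\{h\|\omega\|,\ (h\|\omega\|)^{-1}\}.$$

The squares of these bounds, summed over $h=2^{-j}$, total at most $C\|\omega\|^2$. Apply Plancherel's theorem and divide by $J$. □

**Theorem 5.1.** *Let Assumption 2.1 hold, and fix a schedule as above. If $\|y_0-x^*\|$ and $\sigma$ are sufficiently small, then with probability at least $1-C\sigma$,*

$$\|x_k-x^*\|\le2^{-2^{\nu_k}}\qquad\text{for all }k.$$

*The constant $C$ depends only on $F$ and $x^*$.*

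*Proof.* The set $\partial F(x^*)$ is compact and convex, and $\partial F$ is upper semicontinuous. Hence there is a ball about $x^*$ such that, for small $\sigma$, all matrices within $\sigma$ of the convex hull of the generalized Jacobians on that ball have uniformly bounded inverses.

Put $d_i=\|y_i-x^*\|$, and suppose that $d_i$ is small. By Lemma 5.1, Step 2 gives $\|V-\bar V\|\le\sigma_i$ except with conditional probability $C\sigma_i$. Outside that event, $\|V^{-1}\|\le C$. Averaging the strong semismoothness estimate over $p+[0,h]^n$ then gives

$$\|F(p)-V(p-x^*)\|\le C(d_i^2+\sigma_i).$$

Both bounds also hold when $V$ is evaluated in Step 1.

The regularized step differs from $-V^{-1}F(p)$ by $O(\sigma_i)$. Therefore

$$d_{i+1}\le C_2(d_i^2+\sigma_i),$$

where $C_2\ge1$ may be taken as large as needed. If $d_0\le1/(4C_2)$ and $\sigma\le1/(16C_2^2)$, induction gives $2C_2d_i\le2^{-2^i}$. The total exceptional probability is at most $C\sum_i\sigma_i\le C\sigma$. □

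### 5.2. Optimal orders

We say that a class of methods has *optimal order $q$* if the following two statements hold.

- For every method in the class and every $\eta\in(0,1/4]$, there is $F\in\mathcal F_\eta$ on which its R-order is almost surely at most $q$.
- Some method in the class converges locally with R-order at least $q$ whenever Assumption 2.1 holds. For a randomized method, this is required with probability tending to one as its parameter $\sigma$ tends to zero.

Let $K_k$ and $N_k$ be the total numbers of Jacobian and residual evaluations before $x_k$.

**Corollary 5.1.** *For $n\ge2$ and every integer $m\ge1$, the optimal orders are as follows.*

| Methods | Budget | Optimal order |
|---|---|---|
| Deterministic, with derivatives of all orders | $K_k\le k$, $N_k\le mk$ | $2$ |
| Randomized | $K_k\le k$, at most $n$ residuals in a row | $2$ |
| Randomized | $K_k\le k$, $N_k\le mk$ | $2^{(m+n)/(n+1)}$ |
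| Deterministic or randomized | $N_k+nK_k\le k$ | $2^{1/(n+1)}$ |
| Randomized, derivative-free | $K_k=0$, $N_k\le k$ | $2^{1/(n+1)}$ |

*The generalized Newton method attains the first, second and fourth values.*

*Proof.* In the first row, $x_k$ is output within $O(k)$ steps, so Theorem 3.1 gives the bound $2$.

In the second row, every block contains a Jacobian evaluation, so $\nu_k\le k$. In the remaining rows, use

$$\nu_k\le\frac{N_k+nK_k}{n+1}.$$

Theorem 4.1 now gives the stated bounds.

The generalized Newton method converges quadratically [13] and costs $n+1$ per step. It therefore attains the first, second and fourth values. In the fourth row, its current point is repeated as output until the next step is affordable.

For the third row, use Algorithm 5.1 with one Jacobian block in each iteration. Save the other $m-1$ residuals, and insert a block of $n+1$ residuals whenever enough have accumulated. Then

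$$\nu_k=k+\Big\lfloor\frac{(m-1)k}{n+1}\Big\rfloor,$$

and Theorem 5.1 applies. For the last row, use only residual blocks. □

**Remark 5.1.** (i) A two-step method evaluates two residuals between successive Jacobians. By the second row, its guaranteed order is at most two in every dimension $n\ge2$. The Lipschitz hypothesis in [12, Theorem 4.2] therefore cannot be dropped, even if the formulas of TS-GNM are changed, memory is added, or the points are randomized.

(ii) By the third row, cubic order per Jacobian requires

$$m\ge(n+1)\log_23-n>0.58\,n+1.58.$$

For deterministic methods, Theorem 3.1 shows that even $N_k=e^{o(k)}$ residuals cannot raise the order above two.

(iii) Step 2 of Algorithm 5.1 uses extremely small differences and relies on exact arithmetic. Its purpose is to show that Theorem 4.1 is sharp. We do not propose it for floating-point computation.

## 6. Conclusions

We have determined the optimal local order of multi-step methods for strongly semismooth equations with nonsingular generalized Jacobians in dimensions $n\ge2$. In the worst case, and up to subexponential factors, a deterministic method needs a new derivative evaluation for each doubling of the number of correct digits. A randomized method can replace that evaluation by finite differences, but must pay the full cost of a Newton step. A guaranteed gain in order from reusing a Jacobian must therefore come from structure beyond strong semismoothness.
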